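# Testing for Monotone Trend by Counting Rises and Falls

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how much evidence for a monotone trend one record can carry when nothing is assumed about the strength of serial dependence. Declare any set of finite patterns, of any lengths, to be *rises*, and their mirror images to be *falls*. Let $N_+$ and $N_-$ be the largest numbers of separated rises and of separated falls in the record. We prove that $(N_+-N_-)/\sqrt{N_++N_-}$ has sub-Gaussian tails whenever the data come from a hidden stationary reversible Markov chain. The constant does not depend on the patterns, the sample size or the mixing rate, so there is no penalty for searching over all locations and scales.

The resulting trend test controls Type 1 error in finite samples under i.i.d., Gaussian $AR(1)$, fractional and random-walk noise. It is also optimal in order: the smallest level at which any valid test detects a trend with $k$ visible steps is $\exp(-\Theta(k))$, however the steps are spaced and however tall they are. For monotone trends of arbitrary shape in Gaussian white noise, we determine the exponent up to logarithmic factors.

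## 1 Introduction

A persistent stationary series can drift in one direction for a long time. For this reason the test of Mann (1945), which is exact for i.i.d. data, can report trends that are not there. Romano and Tirlea (2024) addressed the problem by studentizing the Mann-Kendall statistic. Their permutation test is exact for i.i.d. data and asymptotically valid for each fixed stationary sequence with summable $\beta$-mixing coefficients and positive limiting variance. They also introduced *local* trend, an excess of increases over decreases within a bandwidth chosen in advance.

Two questions remain. Can a trend be certified in a finite record, where the dependence may last as long as the record itself? And can local evidence be added up without choosing a bandwidth, when a monotone trend may climb abruptly in one place and slowly in another?

We answer both questions for the null hypothesis that the data are driven by a reversible Markov chain in equilibrium. The main result, Theorem 3.1, says that the sign test keeps its Gaussian tails when the stretches being counted are chosen after seeing the data, from all locations and all lengths. Theorems 4.1–4.3 then show that the number of visible increases, rather than their size, governs the significance that any valid test can attain.

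Sign tests for trend with comparisons fixed in advance are classical; see Cox and Stuart (1955). Dümbgen and Spokoiny (2001) scan over all scales in white noise. Cohn and Lins (2005) document how strongly reported significance depends on the noise model. Vogelsang (1998) and Hamed (2008) give corrections for unit roots and long memory. Pötscher and Preinerstorfer (2018, 2019) obtain conditions for finite-sample size control in regression with Gaussian errors, and show that many standard trend tests have size one over sufficiently rich covariance models.

Reversibility replaces mixing in the Monte Carlo tests of Besag and Clifford (1989), Chikina et al. (2017) and Barber and Ramdas (2026). There the statistician runs a known chain, whereas here the chain is unknown and unobserved. Bhandari (2026) tests reversibility by reversing blocks, under a null in which the blocks are independent.

The closest probabilistic results are the bounds of Carne (1985), Lyons and Zheng (1988) and Naor et al. (2006). They control displacements and antisymmetric additive functionals of reversible processes without mixing. Our count is not additive, involves patterns of unbounded length, and is normalized by a random count in place of elapsed time. It is an analogue of the counting quasimorphisms of Epstein and Fujiwara (1997). Calegari and Fujiwara (2010) and Björklund and Hartnick (2011) prove central limit theorems for a fixed quasimorphism. We know of no earlier bound that is uniform over both chains and patterns.

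Section 2 defines the null hypothesis. Section 3 gives the main theorem and its two key lemmas. Section 4 treats power and optimality. The longer proofs are in the supplement at the end of the paper.

We use the following conventions. A stationary Markov chain on a standard Borel space is *reversible* if its law is unchanged by reversing time. A *stretch* is a set of consecutive indices in $\{1,\dots,n\}$. Two stretches are *separated* if at least one index lies between them. A test or set is *shift invariant* if it is unaffected by adding one constant to all observations. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

## 2 Defining the null hypothesis

**Definition 2.1.** Let $d\in\mathbb N$, and let $\{Z_s:s\in d^{-1}\mathbb Z\}$ be a stationary reversible Markov chain. Write $Z[s,t]$ for its path between times $s$ and $t$. A *reversible model* is a real sequence
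$$X_t=h(Z[t-1,t+1]),\qquad t\in\mathbb Z,$$
where $h$ is measurable and takes the same value on a path and on its reversal.

The basic case is $X_t=h(Z_t)$. The window allows each observation to be an average or a maximum over a sampling period. We test

$$H_0^{(r)}:\ \text{the law of }(X_2-X_1,\dots,X_n-X_{n-1})\text{ is a total variation limit of such laws under reversible models.}$$

No moment, ergodicity or mixing condition is imposed.

**Example 2.1.** (Markov noise) The null contains all i.i.d. sequences and all hidden Markov models with a stationary reversible hidden chain. It contains every finite sum of independent stationary Gaussian $AR(1)$ processes, and every pointwise transformation of such a sum.

**Example 2.2.** (Long memory and unit roots) Centered Gaussian vectors converge in total variation when their covariances converge to a nonsingular limit. Hence the null contains the Gaussian sequences with covariance $\int_{[0,1)}\rho^{|j|}\nu(\mathrm d\rho)$, among them stationary fractionally integrated noise with long memory. Letting a coefficient tend to 1 adds a Gaussian random walk.

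Fractional Gaussian noise with Hurst index $H>1/2$ is also included. Its covariance is proportional to $\int_0^1\!\int_0^1|j+s-s'|^{2H-2}\,\mathrm ds\,\mathrm ds'$, and $|x|^{2H-2}$ is a mixture of exponentials. It is therefore a limit of local averages of sums of $AR(1)$ processes on fine grids.

Some structural assumption is unavoidable. Stationarity and mixing do not suffice, even if the observed series is also time-reversible.

**Proposition 2.1.** *Let $\phi$ be a shift invariant test, and let $Y_t=bt+\epsilon_t$ with $\epsilon_t$ i.i.d. Suppose that $\phi$ has level $\alpha$ under every stationary, time-reversible, geometrically $\beta$-mixing sequence. Then $\mathbb E\phi(Y)\le2\alpha$, for every $b$ and $n$.*

*Proof.* Let $B$ be the stationary chain on $\mathbb Z/L\mathbb Z$ that advances by one with probability $1-1/L$ and otherwise stays put, independent of $\epsilon$. Its time reversal has the law of $-B$. Hence $X_t=b\operatorname{dist}(B_t,0)+\epsilon_t$ is time-reversible, and it is geometrically $\beta$-mixing. On an event depending only on $B$, whose probability tends to $1/2$ as $L\to\infty$, the first $n-1$ increments of $X$ and $Y$ agree. ∎

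## 3 Counting rises and falls

### 3.1 The rise-fall statistic

**Definition 3.1.** A *rule* is a measurable set $\mathcal R\subset\bigcup_{\ell\ge1}\mathbb R^\ell$, which may depend on $n$. The stretch $\{a,\dots,b\}$ is a *rise* if $(X_a,\dots,X_b)\in\mathcal R$, and a *fall* if $(X_b,\dots,X_a)\in\mathcal R$. Let $N_+$ be the largest number of pairwise separated rises, and $N_-$ the largest number of pairwise separated falls. The *rise-fall statistic* is
$$W_n=\frac{N_+-N_-}{\sqrt{N_++N_-}},\qquad 0/0=0 .$$

Each count can be computed greedily, by always taking the admissible stretch that ends first.

**Theorem 3.1.** *There is an absolute constant $c>0$ such that the following hold for every reversible model, every rule and every $n$.*

*(i) For all $x>0$,*
$$\mathbb P(|W_n|\ge x)\le2e^{-cx^2}.$$

*(ii) We have*
$$\mathbb E\left[(11/10)^{N_+}\,5^{-N_-}\right]\le37 .$$

*If the rule is shift invariant, both bounds hold throughout $H_0^{(r)}$.*

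By (ii) and Markov's inequality,
$$\hat p_n=\min\left\{1,\ 37\cdot5^{N_-}(10/11)^{N_+}\right\}\tag{3.1}$$
is a valid $p$-value. It is useful when falls are rare. Part (i) is the stronger statement when the noise produces many rises and falls of its own.

**Remark 3.1.** The order of (i) cannot be improved. Take a symmetric $\pm1$ walk that moves only rarely, and let the rises be the increasing pairs. In the limit, $W_n$ is the ordinary sign statistic of the jumps.

The difficulty in the proof is that the time needed to complete a pattern may depend arbitrarily on the hidden state, so no deterministic block length is appropriate. Cutting the path whenever a pattern is completed does not work either, since those times are not symmetric under reversal. We construct a reversible clock that ticks about once per pattern.

### 3.2 A clock adapted to the rule

We work with the hidden path. Fix any set $\mathcal U$ of paths of positive integer duration. For integers $s<t$, call $[s,t]$ a rise if $Z[s,t]\in\mathcal U$, a fall if the reversal of $Z[s,t]$ is in $\mathcal U$, and an *occurrence* if it is a rise or a fall.

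Let $N_+(s,t)$, $N_-(s,t)$ and $N(s,t)$ be the largest numbers of rises, falls and occurrences in $[s,t]$ with disjoint interiors. Put $D=N_+-N_-$. To recover Definition 3.1, identify the stretch $\{a,\dots,b\}$ with $[a-1,b+1]$ and the record with $[0,n+1]$.

At most one member of a disjoint family straddles a given point. Therefore, for $r\le s\le t$,
$$N(r,s)+N(s,t)\le N(r,t)\le N(r,s)+N(s,t)+1,\tag{3.2}$$
and the same holds for $N_+$ and $N_-$. We also have
$$|D(r,t)-D(r,s)-D(s,t)|\le1,\qquad |D|\le N\le N_++N_-.\tag{3.3}$$
Reversing a path preserves $N$ and changes the sign of $D$.

For the rest of this section the state space $E$ is finite, with stationary law $\pi>0$. Section S.1 removes this restriction. Given $w:E\to[0,1]$, *mark* each integer time $t$ with probability $w(Z_t)$, independently given $Z$. Let $T$ be the first marked time after 0. Set $M=N(0,T)$, interpreted as a supremum if $T=\infty$.

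**Lemma 3.1.** *The function $w$ can be chosen so that $u(z)=\mathbb P_z(M\ge1)$ satisfies:*

*(a) $u(z)\ge1/2$ whenever $w(z)>0$;*

*(b) $\mathbb P_z(M\ge j+1)\le2^{-j}u(z)$ for all $z\in E$ and $j\ge0$.*

*Proof.* Let $\tau_0=0$ and $\tau_{j+1}=\inf\{t>\tau_j:N(\tau_j,t)\ge1\}$. These are stopping times, and $N(0,t)\ge j$ if and only if $\tau_j\le t$. Thus $M\ge j$ if and only if $\tau_j<\infty$ and no time in $(0,\tau_j)$ is marked. In particular,
$$u_w(z)=\mathbb E_z\Big[I\{\tau_1<\infty\}\prod_{t=1}^{\tau_1-1}(1-w(Z_t))\Big],$$
which is continuous in $w$ by dominated convergence.

By Brouwer's theorem, the map
$$w\mapsto\min\{1,\max\{0,\,w+u_w-1/2\}\}$$
has a fixed point in $[0,1]^E$. At a fixed point, $w(z)>0$ forces $u(z)\ge1/2$, which is (a). Also, $w(z)<1$ forces $u(z)\le1/2$, so $(1-w)u\le1/2$ everywhere.

Let $j\ge1$, and condition on $\{M\ge j\}$ and the path up to $\tau_j$. By the strong Markov property, the event $\{M\ge j+1\}$ then has probability $(1-w(Z_{\tau_j}))\,u(Z_{\tau_j})\le1/2$. This proves (b). ∎

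We fix this $w$. It depends on the unknown chain, but it enters only the proof. By (b), from every starting state $M$ is stochastically dominated by a variable $M^*$ with $\mathbb P(M^*=j)=2^{-j}$ for $j\ge1$. The same is true conditionally on $M\ge1$.

The formula $\mathbb E\theta^{M^*}=\theta/(2-\theta)$ gives $\mathbb Ee^{M^*/4}<1.8$ and $\mathbb E\cosh(M^*/4)<5/4$. Since $(\cosh x-1)/x^2$ increases on $(0,\infty)$,
$$\mathbb E_ze^{M/4}\le1.8,\qquad \mathbb E_z\cosh(\lambda M)\le1+4\lambda^2\quad(0\le\lambda\le1/4).\tag{3.4}$$

### 3.3 Fluctuations between marks

Call the path between consecutive marks an *excursion*. Fix $q\in(0,1]$, and let $T_b$ be the $b$th marked time after 0. For a nonnegative function $G$ of $b$ consecutive excursions, define an operator on the real space $L^2(w\pi)$ by
$$Q_Gf(z)=\mathbb E_z\big[q^{T_b}\,G\,f(Z_{T_b});\ T_b<\infty\big].$$

Let $G^r$ be $G$ evaluated on the reversed marked path. The chain together with its marks is stationary and reversible, so $Q_G^*=Q_{G^r}$. Let $G\otimes H$ be the product of $G$ and $H$ evaluated on consecutive groups of excursions. By the Markov property, $Q_{G\otimes H}=Q_GQ_H$.

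Put
$$\omega(G)=\sup\{\langle f,Q_Gf\rangle:f\ge0,\ \|f\|\le1\}.$$
This functional is monotone and subadditive, and it satisfies Hölder's inequality. A self-adjoint operator with nonnegative kernel has norm at most its largest row sum, so
$$\omega(G)=\|Q_{(G+G^r)/2}\|\le\max_{z:\,w(z)>0}\mathbb E_z\big[(G+G^r)/2;\ T_b<\infty\big].\tag{3.5}$$
Moreover, $\langle f,Q_G^2f\rangle=\langle Q_G^*f,Q_Gf\rangle\le\|(Q_G+Q_G^*)f/2\|^2$, and hence
$$\omega(G\otimes G)\le\omega(G)^2.\tag{3.6}$$
This is the simplest case of Berger's power inequality for the numerical radius; see Pearcy (1966).

**Lemma 3.2.** *Let $y\ge1$, and suppose that $b$ is a power of two or that $b\le2y$. Let $G$ be the indicator of*
$$|D(0,T_b)|\ge12\big(\sqrt{by}+y\big).$$
*Then $\|Q_G\|\le2e^{-y}$.*

*Proof.* Write $D_b=D(0,T_b)$ and $x=12(\sqrt{by}+y)$. Since $G=G^r$, we have $\|Q_G\|=\omega(G)$. We first show that, for $b$ a power of two,
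$$\omega(e^{\lambda D_b})\le e^{22\lambda^2b},\qquad0\le\lambda\le1/8.\tag{3.7}$$

Suppose that $\log\omega(e^{\lambda D_b})\le v_b\lambda^2$ for $0\le\lambda\le\lambda_b$. By (3.4) and (3.5), this holds for $b=1$ with $v_1=4$ and $\lambda_1=1/4$. Write
$$D_{2b}=D(0,T_b)+D(T_b,T_{2b})+\delta .$$
By (3.3), $|\delta|\le1$. Reversal exchanges the two halves, so $\delta$ itself changes sign under reversal. Hence (3.5) gives $\omega(e^{s\delta})\le\cosh s\le e^{s^2/2}$ for every $s$.

Let $\eta_b=1/(8\sqrt b)$. Hölder's inequality with exponents $1/(1-\eta_b)$ and $1/\eta_b$, followed by (3.6), yields
$$\log\omega(e^{\lambda D_{2b}})\le\Big(\frac{2v_b}{1-\eta_b}+\frac1{2\eta_b}\Big)\lambda^2,\qquad0\le\lambda\le(1-\eta_b)\lambda_b.$$
We may therefore take
$$\lambda_{2b}=(1-\eta_b)\lambda_b,\qquad\frac{v_{2b}}{2b}=\frac1{1-\eta_b}\cdot\frac{v_b}b+\frac2{\sqrt b}.$$
The sum of $b^{-1/2}$ over powers of two is less than $3.5$, so $\prod_b(1-\eta_b)\ge1/2$. It follows that $\lambda_b\ge1/8$ and $v_b/b\le2(4+7)$. This proves (3.7).

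Now take $\lambda=\frac18\min\{1,\sqrt{y/b}\}$. Then $22\lambda^2b\le y/2$ and $\lambda x\ge3y/2$. The bound $G\le e^{-\lambda x}(e^{\lambda D_b}+e^{-\lambda D_b})$ proves the lemma for powers of two.

Finally, let $b\le2y$. We have $|D_b|\le b+\sum_iM_i$, where $M_i$ is the value of $N$ on the $i$th excursion. By (3.4) and (3.5),
$$\omega(G)\le e^{(b-x)/4}\,1.8^b\le e^{0.85b-3y}\le e^{-y}.\qquad∎$$

Lemma 3.2 concerns a fixed number of excursions, while the number in the record is random. A union bound over its possible orders of magnitude would introduce a dependence on $n$. Section S.2 avoids this by a reflection argument and completes the proof of Theorem 3.1(i).

## 4 Testing for monotone trend

### 4.1 Power of the test

Theorem 3.1 gives validity for every shift invariant rule, so the rule can be chosen for power alone. We begin with a rank test.

**Example 4.1.** (Local Mann-Kendall statistics without a bandwidth) On a stretch of length $\ell\ge2$, let
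$$U=\binom\ell2^{-1}\sum_{i<j}\operatorname{sgn}(X_j-X_i).$$
Call the stretch a rise if $U\ge c_\ell=\sqrt{24\log n/\ell}$.

Suppose that the observations are independent and stochastically nondecreasing, so that $\mathbb EU\ge0$. One observation changes $U$ by at most $4/\ell$, and the bounded differences inequality gives $\mathbb P(U\le\mathbb EU-c_\ell)\le n^{-3}$. Hence, with probability at least $1-1/n$, there are no falls and every stretch with $\mathbb EU\ge2c_\ell$ is a rise. If there are $R$ separated stretches of this kind, of whatever lengths, then on this event $\hat p_n\le37(10/11)^R$.

The next rule also adapts to unknown dependence.

**Definition 4.1.** Let $J=\lceil1000\log n\rceil$. Cut a stretch of length $(J+1)m$, for any $m\in\mathbb N$, into $J+1$ blocks of length $m$. Let $\Delta_1,\dots,\Delta_J$ be the successive differences of the block means, and set
$$A^+=\sum_i\max(\Delta_i,0),\qquad A^-=\sum_i\max(-\Delta_i,0).$$
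The *variation rule* calls the stretch a rise if $A^+>3A^-$.

Consider $Y_t=\mu_t+\epsilon_t$ with $\mu$ nondecreasing, and assume that

$$\text{the increments of }\epsilon\text{ are stationary, centered, jointly Gaussian and nonpositively correlated.}\tag{4.1}$$

This covers white noise, $AR(1)$ noise with coefficient in $[0,1)$, the mixtures of such covariances in Example 2.2, and random walks.

Let $\sigma(m)$ be the standard deviation of the difference between the means of $\epsilon$ on two adjacent blocks of length $m$. A stretch of length $(J+1)m$ is a *visible increase* if the mean of $\mu$ on its last block exceeds that on its first block by more than $2J\sigma(m)$. Let $R(\mu)$ be the largest number of separated visible increases. The test uses neither $\sigma$ nor $\mu$.

**Theorem 4.1.** *With the variation rule, the test that rejects when $\hat p_n\le\alpha$ has level $\alpha$ under $H_0^{(r)}$. For every nondecreasing $\mu$ and all noise satisfying (4.1),*
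$$\mathbb P\left(\hat p_n\le37\,(10/11)^{R(\mu)}\right)\ge1-4/n .$$

*Proof.* The rule is shift invariant, so the first claim follows from Theorem 3.1.

For the second, fix a stretch and first compute the $\Delta_i$ from $\epsilon$ alone. They are part of a stationary Gaussian sequence with covariances $\gamma_j$, where $\gamma_0=\sigma(m)^2$. For $j\ge2$, the variables $\Delta_i$ and $\Delta_{i+j}$ are nonnegative combinations of disjoint sets of increments, so $\gamma_j\le0$. Long partial sums have nonnegative variance, which gives
$$2\sum_{j\ge2}|\gamma_j|\le\gamma_0+2\gamma_1\le3\gamma_0 .$$
The covariance matrix of $(\Delta_1,\dots,\Delta_J)$ therefore has norm at most $6\gamma_0$.

Both $A^+$ and $A^-$ have mean $a=J\sigma(m)/\sqrt{2\pi}$ and are $\sqrt J$-Lipschitz in $\Delta$. By Gaussian concentration, each lies outside $[a/2,3a/2]$ with probability at most $2e^{-J/(96\pi)}\le2n^{-3}$. With probability at least $1-4/n$, both lie in this interval for every stretch.

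Adding $\mu$ can only increase each $\Delta_i$. On this event, the series $Y$ therefore has $A^+\ge a/2$ and $A^-\le3a/2$ on every stretch, so it has no falls. On a visible increase,
$$A^+-A^-=\sum_i\Delta_i>2J\sigma(m)-a\ge3a\ge2A^-,$$
so the stretch is a rise. Thus $N_-=0$ and $N_+\ge R(\mu)$. ∎

**Remark 4.1.** For both rules, adding a nonincreasing trend can only remove rises and create falls. The tests therefore also control Type 3, or directional, error when the noise satisfies $H_0^{(r)}$.

### 4.2 The evidence that any test can attain

Fix the law of $\epsilon$ and a family $\mathcal M$ of trends. Let $\alpha^*$ be the infimum of the levels at which some test of $H_0^{(r)}$ has power at least $1/2$ against $\mu+\epsilon$ for every $\mu\in\mathcal M$. The test may depend on $\mathcal M$ and on the law of $\epsilon$. Define the *attainable evidence* by
$$\mathcal E(\mathcal M)=\log(1/\alpha^*).$$

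We first consider staircases. Fix levels $a_0,\dots,a_k$ and positive integers $\ell_0,\dots,\ell_{k-1}$ with $\ell_0\ge n/8$ and $\sum_{i<k}\ell_i\le n/4$. Put $\ell_k=\lfloor n/2\rfloor$. Let $\mathcal S$ consist of the trends that take the value $a_i$ for between $\ell_i$ and $2\ell_i$ consecutive times, for $i=0,\dots,k-1$ in turn, and then remain at $a_k$.

Some latitude in the timing is needed for a meaningful comparison. Under stationarity, even an isolated jump is improbable at a time specified exactly in advance.

**Theorem 4.2.** *Suppose that $\epsilon$ satisfies $H_0^{(r)}$.*

*(i) For arbitrary levels $a_i$, every level $\alpha$ test $\phi$ of $H_0^{(r)}$ satisfies*
$$\min_{\mu\in\mathcal S}\mathbb E\phi(\mu+\epsilon)\le17\cdot9^k\alpha .$$

*(ii) Assume also (4.1). Suppose that for each $i=1,\dots,k$ there is a positive integer $m_i\le\min(\ell_{i-1},\ell_i)/(J+2)$ with $a_i-a_{i-1}>2J\sigma(m_i)$. Then*
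$$k\log(11/10)-\log37\ \le\ \mathcal E(\mathcal S)\ \le\ k\log9+\log34 ,$$
*and the lower bound is achieved by the test of Theorem 4.1.*

*Proof.* (i) Let $B$ be a stationary continuous-time chain on $\{0,\dots,k\}$, independent of $\epsilon$, that moves from $i$ to each neighbor at rate $1/(2\ell_i)$. It is reversible, with stationary law proportional to $\ell_i$. Sampling $B$ on the grid $d^{-1}\mathbb Z$ and adjoining it to the hidden chain shows that $a_{B_t}+\epsilon_t$ satisfies $H_0^{(r)}$.

We have $\mathbb P(B_1=0)\ge1/6$. From a state $i<k$, the chain holds for a time in $[\ell_i,2\ell_i]$ and then moves up with probability at least $(e^{-1}-e^{-2})/2>1/9$. From state $k$, it holds for time $n-1$ with probability at least $e^{-1}$. Hence $(a_{B_t})_{t=1}^n\in\mathcal S$ with probability at least $9^{-k}/17$. Conditioning on $B$ gives
$$\alpha\ge\frac{9^{-k}}{17}\min_{\mu\in\mathcal S}\mathbb E\phi(\mu+\epsilon).$$

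(ii) The upper bound follows from (i). For the lower bound, take the $m_i$ observations before the $i$th jump and the $Jm_i$ observations after it. These $k$ stretches are visible increases. They fit in the record and are separated, because $Jm_i+m_{i+1}+1\le\ell_i$ for $1\le i<k$. The assumptions force $n\ge8$, so Theorem 4.1 gives power at least $1/2$. ∎

Thus no increase in the height of the steps can substitute for their number. We now turn to arbitrary shapes. For a finite sequence $v$, let
$$\kappa(v)=\min_s\Big\{\text{number of constant pieces of }s+\sum_i(v_i-s_i)^2\Big\},$$
where $s$ ranges over real sequences of the same length. Up to logarithms, this is the quantity in the risk bounds for isotonic regression of Chatterjee et al. (2015).

For $v=(v_1,\dots,v_r)$, let $\mathcal W(v)$ be the set of trends of length $n$ obtained by writing each $v_i$ once or twice, then padding on the left with $v_1$ and on the right with $v_r$. These are versions of $v$ with unknown starting time and with pace known to within a factor of two.

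**Theorem 4.3.** *Let $\epsilon$ be standard Gaussian white noise, and let $n\ge40$. For every nondecreasing $v$ of length at most $n/10$,*
$$\frac{c\,\kappa(v)}{\log^3n}-C\ \le\ \mathcal E(\mathcal W(v))\ \le\ C\kappa(v).$$
*The lower bound is achieved, for all $v$ simultaneously, by the test of Theorem 4.1.*

**Example 4.2.** (Linear trend) Let $v_i=bi$ for $i\le n/10$, with $n^{-3/2}\le b\le1$. Approximation with $k\le n/20$ pieces has optimal squared error of order $b^2n^3/k^2$. Hence $\kappa(v)$ is of order $(b^2n^3)^{1/3}$. Against a null of standard white noise with constant mean, the likelihood ratio exponent is of order $b^2n^3$. Allowing for unknown reversible dependence therefore reduces the evidence to its cube root, up to logarithmic factors.

## 5 Conclusions

Under a reversible null, rises and falls balance to within the square root of their number. This holds for every definition of a rise, over all scales at once, and in every sample size. It yields finite-sample trend tests that need no bandwidth and no estimate of the dependence. No valid test extracts more evidence, up to a constant factor for visible staircases and up to logarithmic factors for general monotone trends in white noise.

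The results have two limitations. First, $H_0^{(r)}$ neither contains nor is contained in the mixing null of Romano and Tirlea (2024). A stationary irreversible series with local trend, such as their Example 2.2, may be rejected. Proposition 2.1 shows that some stationary series must be given up.

Second, the constants are not suited to short records. With no falls, (3.1) needs 70 rises to reach the 5% level. It remains open whether $11/10$ can be replaced by any number below 2 when there are no falls, which would match the ordinary sign test.

## Supplement: remaining proofs

Sections S.1–S.3 prove Theorem 3.1 for the counts $N_\pm(0,n)$ of Section 3.2. Replacing $n$ by $n+1$ gives the statement for reversible models. For a shift invariant rule, the counts are bounded functions of the increments, so the bounds pass to total variation limits.

### S.1 Reduction to a finite state space

Fix $n$ and $\eta>0$. There is a finite measurable partition $\Pi_0$ of the state space with the following property. For each duration $\ell\le n$, the paths of that duration in $\mathcal U$ differ from a union of products of cells of $\Pi_0$ by a set of probability at most $\eta$. Replace $\mathcal U$ by these unions. By stationarity and reversibility, the counts change with probability at most $2n^2\eta$.

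Let $\Pi_j$ be finite partitions that successively refine $\Pi_0$ and generate the $\sigma$-field. Let $E_j$ be conditional expectation given $\Pi_j$, and let $P$ be the one-step transition operator. Then $E_jPE_j$ defines a stationary reversible chain on the cells of $\Pi_j$ of positive mass, and it converges strongly to $P$ on $L^2(\pi)$.

The probability of a word $(C_0,\dots,C_r)$ of cells of $\Pi_0$ is $\langle 1,I_{C_0}PI_{C_1}\cdots PI_{C_r}1\rangle$. By strong convergence, it is the limit of the corresponding probabilities for the finite chains. The counts are bounded by $n$. Letting $j\to\infty$ and then $\eta\to0$ therefore transfers both bounds from finite chains to general ones.

### S.2 Proof of Theorem 3.1(i)

Fix $y\ge1$.

*Step 1: a window of geometric length.* Let $q=n/(n+1)$. Let $\zeta$ be independent of the chain and its marks, with $\mathbb P(\zeta=\ell)=(1-q)q^\ell$ for $\ell\ge0$. Denote the marks in $[0,\zeta]$ by $t_0<\dots<t_K$, with $K=-1$ if there are none. Put
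$$g(z)=\sqrt{1-q}\,\sum_{s\ge0}q^s\,\mathbb P_z(T>s).$$

By reversibility, the probability that the first nonnegative marked time is $s$ and that $Z_s=z$ equals $\pi(z)w(z)\mathbb P_z(T>s)$. Let $G$ be a nonnegative function of the $k$ excursions between $t_0$ and $t_k$. Summing over $t_0$ and $\zeta-t_k$ gives
$$\mathbb E[G;\ K=k]=\langle g,Q_Gg\rangle.\tag{S.1}$$

Let $Q$ be the one-excursion operator with $G=1$, which is a self-adjoint contraction. Write $p_k=\mathbb P(K=k)$. Then (S.1) gives the reflection identity
$$\|Q^ag\|^2=p_{2a},\qquad a\ge0.\tag{S.2}$$
In particular, $p_{2a}$ is nonincreasing in $a$. Set $P_j=p_{2(2^j-1)}$ and $r_j=2^jP_j$. Then
$$\sum_{j\ge0}r_j\le p_0+2\sum_{j\ge1}\ \sum_{a=2^{j-1}}^{2^j-1}p_{2a}\le2.\tag{S.3}$$

*Step 2: marks do not greatly outnumber occurrences.* For one excursion, let $G=e^{-\min(M,1)}$. By Lemma 3.1(a) and (3.5),
$$\|Q_G\|\le(1+e^{-1})/2\le e^{-1/3}.$$
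Using (3.2), (S.1) and $\|g\|^2=p_0\le1$, we get $\mathbb E[e^{-N(0,\zeta)};K=k]\le e^{-k/3}$. Hence $\mathbb E[e^{K/6-N(0,\zeta)};K\ge0]\le7$, and so
$$\mathbb P\big(K\ge6N(0,\zeta)+6y\big)\le7e^{-y}.\tag{S.4}$$

*Step 3: the complete excursions.* For $k\ge1$, define $H=H(k)\ge0$ by $2^{H+1}\le k+2<2^{H+2}$. Then $2^H\le k$, and at most $2^{H+1}$ values of $k$ share one value of $H$. Divide the $k$ excursions into three parts:

- The first $2^H-1$ form blocks of sizes $1,2,\dots,2^{H-1}$, in this order.
- The last $2^H-1$ form blocks of the same sizes, in the opposite order.
- The rest, fewer than $2^{H+1}$, form blocks of decreasing size according to the binary expansion of their number.

Within each part, the blocks of size less than $y$ are adjacent. Merge them into one block, which has size less than $2y$. Give merged blocks the index $i=H$, and give an unmerged block of size $2^j$ the index $i=H-j$.

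There are at most three blocks of each index $i\in\{0,\dots,H\}$. A block of index $i$ has at least $2^{H-i}-1$ excursions on one side and at least $2^H-1$ on the other.

Call a block of size $b$ and index $i$ *bad* if, on that block,
$$|D|\ge12\big(\sqrt{b(y+i)}+y+i\big).$$
Let $G$ be the indicator of this event, and suppose that the block has $a$ excursions before it and $a'$ after it. By (S.1), (S.2) and Lemma 3.2,
$$\mathbb P(K=k,\ \text{the block is bad})=\langle Q^ag,Q_GQ^{a'}g\rangle\le2e^{-y-i}\sqrt{P_{H-i}P_H}.$$
Sum over blocks and over $k$. The probability that some block is bad is at most
$$\sum_{H\ge0}2^{H+1}\sum_{i=0}^H6e^{-y-i}\sqrt{P_{H-i}P_H}
=12e^{-y}\sum_{i\ge0}\Big(\frac{\sqrt2}e\Big)^i\sum_{H\ge i}\sqrt{r_{H-i}\,r_H}\le Ce^{-y}.$$
The last inequality uses Cauchy-Schwarz and (S.3).

Suppose that $K=k\ge1$ and no block is bad. An unmerged block has size $b=2^{H-i}\ge y$, so on it
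$$|D|\le12\Big(\sqrt{2^{H-i}y}\,\big(1+\sqrt{1+i}\big)+i\Big).$$
On a merged block, $|D|\le C(y+H)$. Joining the blocks costs at most $3(H+1)$, by (3.3). Since $(H+1)^2\le C\sqrt k$, summation gives
$$|D(t_0,t_K)|\le C\big(\sqrt{Ky}+y\big).\tag{S.5}$$
This also holds when $K=0$.

*Step 4: the ends.* If $K\ge0$, then $|D(0,t_0)|\le M$. If $K=-1$, then $|D(0,\zeta)|\le M$. By Lemma 3.1(b), $\mathbb P(M>2y+1)\le e^{-y}$. Reversing the window gives the same tail bound for $|D(t_K,\zeta)|$. Together with (3.3), (S.4) and (S.5), this yields
$$\mathbb P\Big(|D(0,\zeta)|>C\big(\sqrt{N(0,\zeta)\,y}+y\big)\Big)\le Ce^{-y}.\tag{S.6}$$

*Step 5: a window of fixed length.* Let $\xi$ be uniform on $\{0,\dots,n\}$ and independent of the chain. Since $q^n\ge e^{-1}$, we have $\mathbb P(\xi=\ell)\le e\,\mathbb P(\zeta=\ell)$. So (S.6) holds for the window $[0,\xi]$, and by stationarity for $[\xi,n]$.

Write $N=N(0,n)$. By (3.2) and (3.3), outside an event of probability $Ce^{-y}$,
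$$|D(0,n)|\le C\big(\sqrt{Ny}+y\big).$$
If $y\le N$, the right side is at most $2C\sqrt{Ny}$. If $y>N$, then $|D(0,n)|\le N\le\sqrt{Ny}$. Since $N\le N_++N_-$, we conclude that $\mathbb P(|W_n|>C\sqrt y)\le Ce^{-y}$ for all $y\ge1$. This gives (i) for a sufficiently small $c$. ∎

### S.3 Proof of Theorem 3.1(ii)

Take $q=1$, $\theta=11/10$ and $F=\theta^{N_+}5^{-N_-}$. Then $F\le\theta^N$. By (3.2) for $N_+$ and $N_-$,
$$F(r,t)\le\theta F(r,s)F(s,t).\tag{S.7}$$
Lemma 3.1(b) gives $\mathbb E_z[\theta^M;M\ge1]\le\frac{11}9u(z)$ and $\mathbb E_z\theta^M\le\frac{11}9$.

On an excursion with $M=0$, we have $F=F^r=1$. If $M\ge1$, there is a rise or a fall, so $(F+F^r)/2\le\frac35\theta^M$. By (3.5) and Lemma 3.1(a),
$$\theta\,\omega(F)\le\theta\max_{z:\,w(z)>0}\Big(1-\frac4{15}u(z)\Big)\le\frac{143}{150}.$$

Consider $L^2(E\times\{0,\dots,n\})$ with the product of $w\pi$ and counting measure. Define
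$$Af(z,s)=\theta\,\mathbb E_z\big[F(0,T)f(Z_T,s+T);\ T\le n-s\big].$$
Let $\bar f(z)=(\sum_sf(z,s)^2)^{1/2}$. Cauchy-Schwarz in $s$ gives
$$\langle f,Af\rangle\le\theta\langle\bar f,Q_F\bar f\rangle\le\frac{143}{150}\|f\|^2.$$
Thus $\|(I-A)f\|\ge\frac7{150}\|f\|$. As $A$ is nilpotent, $\|\sum_{k\ge0}A^k\|=\|(I-A)^{-1}\|\le150/7$.

Put $g^-(z,s)=\mathbb E_z[\theta^{N(0,s)};T>s]$ and $g^+(z,s)=g^-(z,n-s)$. Both are at most $11/9$. Let $t_0$ be the first nonnegative marked time. By reversibility,
$$\sum_{z,s}\pi(z)w(z)\,g^-(z,s)=\mathbb E[\theta^{N(0,t_0)};\ t_0\le n]\le11/9 .$$
Therefore $\|g^\pm\|\le11/9$.

Paths with no mark in $[0,n]$ contribute at most $11/9$ to $\mathbb EF(0,n)$. Applying (S.7) at each mark shows that paths with exactly $k+1$ marks contribute at most $\theta\langle g^-,A^kg^+\rangle$. Hence
$$\mathbb EF(0,n)\le\frac{11}9+\frac{11}{10}\cdot\frac{150}7\cdot\Big(\frac{11}9\Big)^2<37.\qquad∎$$

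### S.4 Proof of Theorem 4.3

*Upper bound.* Let $s$ attain $\kappa(v)$, with $k$ pieces and squared error $\rho$. Apply Theorem 4.2(i) to the staircases that have an initial plateau at $v_1$ with $\ell_0=\lceil n/8\rceil$, then the pieces of $s$, and then a final plateau at $v_r$. The length condition holds because $n\ge40$. For any level $\alpha$ test $\phi$, some such staircase $s'$ satisfies
$$\mathbb E\phi(s'+\epsilon)\le17\cdot9^{k+1}\alpha .$$

Within each piece, duplicate enough entries of $v$ to match the length of the corresponding plateau of $s'$. After padding, this gives $\mu\in\mathcal W(v)$ with $\|\mu-s'\|^2\le2\rho$. The likelihood ratio of $\mu+\epsilon$ to $s'+\epsilon$ has second moment $e^{\|\mu-s'\|^2}$ under the latter law. By Cauchy-Schwarz,
$$\big(\mathbb E\phi(\mu+\epsilon)\big)^2\le17\cdot9^{k+1}e^{2\rho}\alpha .$$
Power $1/2$ therefore requires $\log(1/\alpha)\le C(k+\rho)=C\kappa(v)$.

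*Lower bound.* Each $\mu\in\mathcal W(v)$ contains $v$ as a subsequence, so $\kappa(v)\le\kappa(\mu)$. By Theorem 4.1, it suffices to show that every nondecreasing $\mu$ satisfies
$$\kappa(\mu)\le CJ^3\,(R(\mu)+1).\tag{S.8}$$

Select visible increases greedily, by earliest right endpoint, and set aside each selected right endpoint and the index after it. This divides the record into at most $2R(\mu)$ single points and at most $R(\mu)+1$ stretches that contain no visible increase.

Relabel one such stretch as $\{1,\dots,L\}$. If $L<2(J+1)$, fit it exactly with $L$ pieces. Otherwise put $m=\lfloor L/(J+1)\rfloor\ge2$. Here $\sigma(t)=\sqrt{2/t}$. For $1\le t\le m$, the stretches of length $(J+1)t$ at the two ends are not visible increases, so monotonicity gives
$$\mu_{Jt+1}-\mu_t\le3J/\sqrt t,\qquad\mu_{L+1-t}-\mu_{L-Jt}\le3J/\sqrt t .$$

Let $t^*=Jm+1$. Since $L\le2Jm$, we also have $t^*\ge L-Jm$. Apply the first inequality along $t,2t,4t,\dots$ while these are below $m$, and once more at $m$. This gives
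$$0\le\mu_{t^*}-\mu_t\le\frac{CJ}{\sqrt{\min(t,m)}},\qquad t\le t^*.$$
The second inequality gives the symmetric bound for $t\ge t^*$, with $L+1-t$ in place of $t$. Fitting the stretch by the constant $\mu_{t^*}$ thus has squared error at most
$$CJ^2(\log n+L/m)\le CJ^3 .$$
Summing over the stretches and single points proves (S.8). ∎
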